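# Minimax Optimal Non-stationary Reinforcement Learning without Prior Knowledge, for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in every bandit or episodic reinforcement learning problem, a learner who is not told how often the world changes can do essentially as well as the best learner who is. For an arbitrary model class, let $V(L,T)$ be the minimax dynamic regret over $T$ rounds when the number $L$ of stationary pieces is known. A single algorithm achieves $\widetilde O(V(L,T)+\sqrt{LT})$ for all $L\ge 2$. The hidden factor is polylogarithmic in $T$ and does not depend on the class. The proof is an efficient black-box reduction from many changes to one change.

A second reduction handles every measure of non-stationarity that is defined by a subsequence-closed family, including total variation and switches of the optimal policy. Up to logarithms and an additive $\sqrt T$, it matches the minimax regret with a known budget against a reactive environment. We prove that both the additive $\sqrt T$ and the reactive benchmark are necessary for this second result.

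## 1 Introduction

Classical methods for non-stationary reinforcement learning restart, discount or slide a window, at a rate tuned to the amount of change. Auer et al. (2019) and Chen et al. (2019) removed this tuning for multi-armed and contextual bandits. Wei and Luo (2021) then gave a general reduction, MASTER. From an optimistic algorithm with stationary regret $c\sqrt T$, it obtains dynamic regret $\widetilde O(c\sqrt{LT})$ without knowing $L$.

This rate is optimal for the hardest problems with a given stationary regret. It leaves open whether prior knowledge helps in any particular problem, because stationary regret does not determine the cost of change.

For example, compare the class of all noiseless $A$-armed bandits with the subclass in which one arm pays 1 and the others pay 0. Let $L\ge2$ and $T\ge AL$. Both classes have stationary minimax regret $\Theta(A)$. The full class forces dynamic regret $\Omega(\sqrt{ALT})$ (Wei et al., 2016, Theorem 4.1). In the subclass, moving to the next arm after each zero costs at most $AL$. For $A=\sqrt T$ and $L=2$, any guarantee expressed through stationary regret alone is therefore loose by a factor of order $T^{1/4}$ on the subclass.

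We ask the question separately for each problem: can one algorithm match the minimax regret of *that problem* at every level of non-stationarity? The answer is yes, with no structural assumption. Table 1 summarizes the results.

| Measure | Problems covered | Algorithm | Regret in $\widetilde O(\cdot)$ |
|---|---|---|---|
| Changes | Those with an optimistic algorithm of regret $cT^p$, $p\in[\frac12,1)$ | MASTER | $cL^{1-p}T^p$ |
| Changes | All model classes | REWIND (Theorem 2) | $V(L,T)+\sqrt{LT}$ |
| Any measure in Definition 1 | All model classes | AUDIT (Theorem 4) | $V^+(L,T)+\sqrt T$ |

*Table 1. No algorithm here knows $L$. The values $V$ and $V^+$ are the minimax regrets with known $L$, against oblivious and reactive environments respectively.*

**Applications and comparisons.** If the stationary minimax regret of a class is $\Omega(\sqrt T)$, then $V(L,T)=\Omega(\sqrt{LT})$. For such a class, Theorem 2 is optimal up to logarithms in all parameters at once, including dimension, episode length and burn-in cost. This holds even when $V(L,T)$ has not been computed.

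The reduction behind it needs only an algorithm with small *expected* regret under *one* change. Any algorithm that takes $L$ as an input supplies this when run with $L=2$. No optimism, confidence set or change detector is required of it.

**High-level ideas.** MASTER looks for hidden improvements by starting short fresh copies of its base algorithm. Each copy must learn from scratch. We instead record long runs, and later resume them from random intermediate states for short periods. Such a replay is cheap if nothing has changed. If the world has changed, however many times, the resumed algorithm experiences only one change.

**Other related work.** Our first reduction takes its doubling blocks, sampling probabilities and two-test structure from Wei and Luo (2021), who build on the replays of Auer et al. (2019) and Chen et al. (2019). Forming an optimistic value from an average reward and a regret bound is due to Wang (2022). The budget doubling in our second reduction is related to regret balancing (Abbasi-Yadkori et al., 2020).

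Bandit-over-bandit tuning (Cheung et al., 2019) is general, but adds terms such as $T^{3/4}$. Liu et al. (2025) ask whether such overheads can be avoided in convex bandits. Gerogiannis et al. (2025, 2026) give detection-based reductions for particular bandit and MDP families. Suk and Kpotufe (2022) adapt to best-arm switches in multi-armed bandits, and Gafni et al. (2026) study mean tracking under multiple changes.

For switching regret in adversarial bandits, adaptation is impossible against an adaptive adversary (Marinov and Zimmert, 2021). Qian and Wei (2026) and Zhang (2026) study the oblivious case. Our formalism of model classes follows Foster et al. (2021), whose stationary upper bounds involve the estimation complexity of the class. We compare with the minimax value directly and need no such quantity.

## 2 Problem Setting, Main Results, and High-level Ideas

Fix $T\ge2$ and $\delta\in(0,1)$, and put $\iota=\lceil 20\ln(2T/\delta)\rceil$. There are at most $\iota$ powers of two in $[1,T]$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\iota$.

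### 2.1 Problem setting

A *model* $M$ assigns to each policy $\pi\in\Pi$ a distribution over outcomes. An outcome contains a reward in $[0,1]$ and any other feedback, such as a context or a trajectory. To avoid measurability questions, we take the sets of policies and outcomes to be countable. The learner knows a class $\mathcal M$ of models, which is otherwise arbitrary.

The environment fixes $M_1,\dots,M_T\in\mathcal M$ in advance. In round $t$ the learner picks $\pi_t$ and sees an outcome drawn from $M_t(\pi_t)$, with reward $R_t$. Let $f_t(\pi)$ be the mean reward under $M_t$, and let $f_t^\star=\sup_\pi f_t(\pi)$. The dynamic regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t^\star-f_t(\pi_t)\big).$$
Every summand is nonnegative.

An algorithm draws its policy from a distribution determined by its *state*, and updates the state after seeing the outcome. Without loss of generality the state can be taken to be the transcript. States can be stored and copied.

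**Non-stationarity measure.**

**Definition 1.** A *calm family* is a set of finite sequences of models that is closed under taking subsequences and contains all sequences of length one. A sequence has *at most $L$ pieces* if it is a concatenation of at most $L$ calm sequences.

The basic example is the family of constant sequences. For the other examples below, let $d\le1$ be any pseudometric on $\mathcal M$, and call $\Delta=\sum_t d(M_t,M_{t+1})$ the variation.

| A sequence is calm if | Number of pieces |
|---|---|
| it is constant | 1 + number of changes |
| its variation is at most 1 | at most $1+\Delta$ |
| one policy is optimal throughout | 1 + number of switches of the optimal policy |
| it has optimal policies of path length at most 1, in a metric on $\Pi$ | at most 1 + total path length |

**Minimax values.** Fix a calm family. Let $V(L,T)$ be the infimum over algorithms of the worst expected regret on sequences with length at most $T$ and at most $L$ pieces. The algorithm may depend on $L$.

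A *reactive environment with $L$ pieces* may do the following at most $L$ times: look at the transcript, choose a calm sequence, and start playing it. It may abandon the current sequence after any round. The game ends after $T$ rounds or when the environment runs out of sequences. Let $V^+(L,T)$ be the minimax expected regret against such environments. It lies between $V(L,T)$ and the value against a fully adaptive adversary. Reactive environments serve only as a benchmark, and all our guarantees concern sequences fixed in advance.

**Base algorithms and requirements.** The two reductions take the following inputs.

**Assumption 1 (one change).** For every power of two $n\le T$, we have an algorithm $\mathrm{ALG}_n$ with expected regret at most $C(n)$ on every sequence of length at most $n$ with at most one change. The known function $C$ is non-decreasing, $\rho(n)=C(n)/n$ is non-increasing, and $C(n)\ge\sqrt n$.

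**Assumption 2 (recovery).** We have a finite list of algorithms, each with a known pair $(u,\lambda)$ of nonnegative numbers. From any reachable state, the algorithm has expected regret at most $uk+\lambda$ on any calm sequence of any length $k$.

Assumption 2 describes the usual trade-off in a tuning parameter. Forgetting faster raises the running cost $u$ and lowers the recovery cost $\lambda$.

### 2.2 Main results

In the first two theorems, calm means constant.

**Theorem 1.** Under Assumption 1, on every sequence with at most $L$ pieces, REWIND (Algorithm 1) satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}\le O(\iota^7)\,\min_N\; C(N)\Big(L+\frac TN\Big),$$
where $N\le T$ ranges over powers of two. The algorithm does not know $L$.

**Theorem 2.** For every model class there is one algorithm such that, for every $2\le L\le T$ and every sequence with at most $L$ pieces, with probability at least $1-\delta$,
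$$\mathrm{Reg}\le O(\iota^7)\big(V(L,T)+\sqrt{LT}\big).$$
If $V(1,n)\ge\sqrt n/\kappa$ for all $n\le T$, then $\sqrt{LT}\le 2\kappa V(L,T)$.

The next two theorems hold for every calm family.

**Theorem 3.** Under Assumption 2, on every sequence with at most $L$ pieces, AUDIT (Algorithm 2) satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}\le O(\iota^6)\Big(\min_{(u,\lambda)}\{Tu+L\lambda\}+\sqrt T\Big),$$
where the minimum is over the list. The algorithm does not know $L$.

**Theorem 4.** For every model class and calm family there is one algorithm such that, for every $2\le L\le T$ and every sequence with at most $L$ pieces, with probability at least $1-\delta$,
$$\mathrm{Reg}\le O(\iota^6)\big(V^+(L,T)+\sqrt T\big).$$

For instance, let calm mean variation at most 1. A sequence with $L$ pieces then has variation at most $2L-1$. So without knowing $\Delta$, one can match the minimax regret against an adaptive adversary with known budget $2\Delta+3$, up to logarithms and $\sqrt T$. This holds for every class and every $d$.

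Neither qualification in Theorem 4 can be removed.

**Theorem 5.** Let $\kappa\ge1$. In both parts, the assumed bound is on one algorithm's expected regret, for all $2\le L\le T$ and all sequences with at most $L$ pieces.

(a) There is a class with two models and two policies, with calm meaning constant, for which a bound $\kappa V^+(L,T)+b$ requires $b\ge \sqrt T/(192\kappa)-\kappa(2\log_2T+3)$.

(b) There are a class and a calm family for which a bound $\kappa\big(V(L,T)+\sqrt{LT}\big)$ requires $\kappa=\Omega(T^{1/8})$.

### 2.3 High-level ideas

After two unnoticed changes, a one-change algorithm may be in a state from which it never explores again. So it has to be monitored from outside. Given a reference value $U$, write
$$\sum_t(f_t^\star-R_t)=\sum_t(f_t^\star-U)+\sum_t(U-R_t).$$
The second sum is observable. To control the first, we must often run something that would earn more than $U$ if that were possible.

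Fresh copies can be too expensive for this. If $C(n)$ is nearly constant over a wide range of $n$, we can afford only a few of them. A length-$m$ excerpt from a recorded length-$n$ run costs only $(m/n)C(n)$ when the model is unchanged, so we can afford many excerpts.

The recording must be made during a stationary stretch, and the learner cannot tell whether it was. We therefore record at random times and at every length. To spoil most recordings of length $n$ within $a$ rounds, the environment must spend about $a/n$ changes. Those changes pay for the slower detection provided by shorter recordings.

## 3 Algorithm

### 3.1 Recording and Replaying the Base Algorithm

The algorithm shares time among *lanes*. There is a recording lane $(n,r)$ and a replay lane $(n,r,m)$ for all powers of two $m\le n\le T$ and all $r\in\{1,\dots,\iota\}$. The number of lanes is $P\le2\iota^3$.

A *step* consists of $P$ consecutive rounds, one for each lane. Fewer than $P$ rounds are left over at the end of the horizon, and they are played arbitrarily. A *block* consists of $a$ steps, where $a$ is a power of two. For $n\le a$, it splits into $a/n$ consecutive *$n$-windows* of $n$ steps each.

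> **Procedure 1: a block of $a$ steps.**
>
> 1. Each recording lane $(n,r)$ with $n\le a$ picks one $n$-window uniformly at random. It runs a fresh $\mathrm{ALG}_n$ there and stores the states after $0,1,\dots,n-1$ rounds. This list is the block's *tape* $(n,r)$.
> 2. Each replay lane $(n,r,m)$ with $n\le a/2$ selects each $m$-window with probability $\rho(a)/\rho(n)$. In a selected window it performs a *replay*. It draws $s$ uniformly from $\{0,m,\dots,n-m\}$, copies state $s$ of the previous block's tape $(n,r)$, runs the copy for $m$ rounds, and discards it.
> 3. In all its other rounds, each lane runs its own copy of $\mathrm{ALG}_a$, started fresh in this block.
>
> All random choices are independent.

**Lemma 6.** Suppose a tape of $\mathrm{ALG}_n$ is recorded under a constant model $M$, and a length-$m$ replay is run under a constant model $M'$. Averaged over both the tape and the replay, the replay's regret is at most $C(n)$. If $M'=M$, it is at most $m\rho(n)$.

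### 3.2 REWIND: Adding Stationarity Tests

> **Algorithm 1: REWIND.**
>
> An *epoch* runs Procedure 1 with $a=1,2,4,\dots$. In a block with $a\ge2$, let $\bar R$ be the average reward per round in the previous block, and set $U=\bar R+17\iota\rho(a)$. After each step of such a block, perform the following tests. If either fails, discard everything and start a new epoch.
>
> **Test 1** fails if a replay of some length $m$ has just finished with total reward above $mU+\sqrt{\iota m}$.
>
> **Test 2** fails if the sum of $U-R_t$ over the block so far exceeds $27\iota PC(a)$.

Each round makes one call to a base algorithm. The remaining work is bookkeeping and copying states.

Call a restart *false* if the model was constant during the epoch that it ends.

**Lemma 7.** Conditionally on the past at its start, an epoch ends in a false restart with probability at most $1/2$.

**Lemma 8.** Fix a power of two $N\le T$. With probability at least $1-\delta/2$, every block with $a\ge2$ planned steps satisfies
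$$\sum_t(f_t^\star-R_t)\le O(\iota^5)\,C(N)\Big(\frac aN+\ell_0+\ell_1\Big).$$
The sum is over the executed rounds of the block. Here $\ell_0$ is the number of constant pieces in the previous block, and $\ell_1$ is the number in the executed part of this block.

Appendices A and B prove these lemmas. Appendix C deduces Theorems 1 and 2.

## 4 Extension to General Measures of Non-stationarity

For a general calm family, an old tape can become expensive to replay within a single piece. We use a different reduction, whose base algorithms can be paused and resumed at any time. The next lemma shows that such algorithms always exist, with parameters given by the reactive minimax value.

**Lemma 9.** For every $n\le T$ and $W>V^+(2,n)$, some algorithm satisfies Assumption 2 with $(u,\lambda)=(2W/n,\,4W)$.

Given a list as in Assumption 2, add an arbitrary algorithm with the trivial pair $(1,0)$. Let $K=\lceil\log_2\sqrt T\rceil$. For each *level* $k=0,\dots,K$, put $B_k=2^k\sqrt T$. Among the algorithms with $u\le B_k/T$, let $A_k$ be one with the smallest $\lambda$, and call this value $\lambda_k$. Set $\lambda_k=\infty$ if there is no such algorithm. The values $\lambda_k$ are non-increasing, and $\lambda_K=0$. Let $k_0$ be the least level with $\lambda_k\le B_k$.

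> **Algorithm 2: AUDIT.** Run phases $j=k_0,k_0+1,\dots$. Phase $j$ uses one copy of each of $A_j,\dots,A_K$. Put $J=K-j+1$.
>
> 1. For each level $k>j$, consider the dyadic intervals of the remaining rounds with length at most $2^{j-k}T$. *Mark* each independently with probability $2^{j-k}$. Let $S_k$ be the union of the marked intervals, and let $S_j$ contain all remaining rounds.
> 2. In round $t$, draw $Z_t$ uniformly from $\{j,\dots,K\}$. If $t\in S_{Z_t}$, play and update $A_{Z_t}$. Otherwise, sample from the current distribution of $A_j$ and update nothing.
> 3. When a marked interval $I$ of level $k$ ends, compute for each $j\le i<k$
> $$D_{i,k}(I)=J\sum_{t\in I\cap S_i}R_t\big(\mathbf 1[Z_t=k]-\mathbf 1[Z_t=i]\big).$$
> If some $D_{i,k}(I)>9\iota^2B_j$, go to phase $j+1$.

Each level runs just often enough that its running cost is about $B_j$. If a level accumulates much more regret than this, there are many intervals on which a better-tuned level would beat it, and one of them is marked. Withholding updates in line 2 is important: it makes the location of those intervals independent of the better level's marks. Appendix D gives the proofs.

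## 5 Conclusion and Future Directions

In every model class, knowing the number of changes is worth at most a polylogarithmic factor and an additive $\widetilde O(\sqrt{LT})$. For general measures, the corresponding statement holds with the reactive benchmark and fails with the oblivious one.

Three questions remain. First, the best additive term in Theorem 2 lies between $\sqrt T$ and $\sqrt{LT}$ up to logarithms, and we do not determine it. Second, the reductions are efficient, but Theorems 2 and 4 apply them to minimax algorithms that need not be. Third, our rounds are self-contained episodes, so MDPs without resets are not covered.

## A Analysis of the Replays and Restarts

The *noise* on a set of rounds is the sum of $R_t-f_t(\pi_t)$ over that set. For $k$ rounds chosen in advance, the Azuma–Hoeffding inequality gives
$$\Pr[\text{noise}>x]\le e^{-2x^2/k},\qquad \Pr[\text{noise}<-x]\le e^{-2x^2/k}.\tag{1}$$
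We often analyze a block, epoch or phase with its tests switched off, cutting it at the horizon if necessary. The actual execution is a prefix of that run.

**Proof of Lemma 6.** Fix $s$. The first $s$ recorded rounds, followed by the replay, are distributed as a run of $\mathrm{ALG}_n$ on $s$ copies of $M$ followed by $m$ copies of $M'$. This sequence has length at most $n$ and at most one change. Since regret is nonnegative in each round, the first claim follows.

If $M'=M$, the replay is distributed as rounds $s+1,\dots,s+m$ of a run under $M$. The $n/m$ choices of $s$ partition that run. The average expected regret is therefore at most $(m/n)C(n)$. ∎

**Proof of Lemma 7.** Until the first change, the epoch coincides with an epoch in a constant environment. It suffices to show that in a constant environment, with optimal value $f^\star$, no test fails with probability at least $1/2$. Switch the tests off.

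Consider one lane in a block of $a$ steps. Its copy of $\mathrm{ALG}_a$ has expected regret at most $C(a)$. A recording adds at most $C(n)\le C(a)$. In a replay lane, Lemma 6 shows that the replays add at most
$$\frac am\cdot\frac{\rho(a)}{\rho(n)}\cdot m\rho(n)=C(a).$$
So the block has expected regret at most $2PC(a)$.

There are at most $\iota$ blocks. By Markov's inequality, with probability at least $3/4$, each block has regret at most $8\iota PC(a)$. By (1), with probability at least $1-4Te^{-2\iota}\ge3/4$, every block prefix and every replay has absolute noise at most $\sqrt{\iota k}$, where $k$ is its number of rounds. Assume both events.

Take a block with $a\ge2$. The previous block has average regret at most $8\iota\rho(a/2)\le16\iota\rho(a)$. Its average noise has absolute value at most $\sqrt{2\iota/(aP)}\le\iota\rho(a)$. Hence
$$f^\star\le U\le f^\star+18\iota\rho(a).$$
A replay earns at most $mf^\star+\sqrt{\iota m}$, so Test 1 passes. The statistic in Test 2 is at most
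$$18\iota PC(a)+8\iota PC(a)+\sqrt{\iota aP}\le27\iota PC(a),$$
so Test 2 passes too. ∎

## B Single-block Regret Analysis

**Proof of Lemma 8.** Let $n$ be the largest power of two that is at most $\min\{N,\,a/(4\ell_0)\}$, or $n=1$ if there is none. This value is determined when the previous block starts, and $n\le a/2$. If $n<N$, then $a/n\le8\ell_0$. In all cases,
$$C(n)\le C(N),\qquad a\rho(n)\le C(N)\Big(\frac aN+8\ell_0\Big).\tag{2}$$

*Step 1: some tape works.* Call a tape *sound for $(M',m)$* if, conditionally on the tape, a length-$m$ replay under $M'$ has expected regret at most $2C(n)$.

Condition on the past at the start of the previous block, and switch off that block's tests. If $n>1$, the block has at least $2\ell_0$ windows of length $n$, and fewer than $\ell_0$ of them contain a change. If $n=1$, a recording has only one round. In either case, tape $(n,r)$ is recorded under a constant model with probability at least $1/2$.

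By Lemma 6 and Markov's inequality, the tape is sound for a fixed $(M',m)$ with probability at least $1/4$. The $\iota$ tapes of length $n$ are independent. So, except with probability $T^2(3/4)^\iota$, for every $M'\in\{M_1,\dots,M_T\}$ and every power of two $m\le n$, some tape $(n,r)$ is sound for $(M',m)$.

Now condition on the past at the start of the current block, and assume this event. The tapes and $U\ge0$ are then fixed.

*Step 2: trials.* Call a step *mixed* if its rounds do not all have the same model. Split the other steps into *segments*, which are maximal runs of consecutive steps with a common model. The executed part of the block contains at most $\ell_1$ mixed steps and meets at most $\ell_1$ segments.

Put $H=6\iota C(n)$. For a segment with model $M'$ and optimal value $f^\star$, call $e=f^\star-U$ the *excess* of each of its steps. The segments with $ne<H$ contribute total positive excess at most $aH/n$.

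For any other segment, let $m\le n$ be the smallest power of two with $me\ge H$. Since $e\le1<H$, we have $m>1$, and so $me<2H$. Call each $m$-window contained in the segment a *trial*. A trial has total excess less than $2H$. Fewer than $2m$ steps of the segment lie outside its trials, and their total excess is less than $4H$.

Assign each trial to a lane $(n,r,m)$ whose tape is sound for $(M',m)$. The trial *succeeds* if this lane selects the window, the replay has regret at most $4C(n)$, and its noise is at least $-\sqrt m$. Put $q=\rho(a)/\rho(n)$. By Markov's inequality and (1), the success probability is at least $q(1-\frac12-e^{-2})\ge q/4$. With the tests off, the trials succeed independently, because they use disjoint rounds and separate copies of fixed states.

Since $\sqrt m\le C(n)$, a successful replay earns at least
$$mU+H-5C(n)>mU+\sqrt{\iota m}.$$
So Test 1 fails when it finishes. Except with probability $e^{-\iota}$, at most $\lceil4\iota/q\rceil\le5\iota/q$ trials therefore begin before the block ends.

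*Step 3: summing.* We have
$$\frac Hq=6\iota\,a\rho(n)\frac{C(n)}{C(a)}\le6\iota\,a\rho(n).$$
Hence, over the executed rounds,
$$\sum_t(f_t^\star-U)\le P\Big(\ell_1+\frac{aH}n+4H\ell_1+\frac{10\iota H}q\Big)=O(\iota^2P)\big(a\rho(n)+\ell_1C(n)\big).$$
Test 2 passed before the last executed step, and that step adds at most $PU\le18\iota PC(a)$. Thus
$$\sum_t(U-R_t)\le45\iota PC(a)\le45\iota P\,a\rho(n).$$
Adding the two bounds, and using (2) and $P\le2\iota^3$, gives the claim for this block. There are at most $T$ blocks, so the total failure probability is at most $T^3(3/4)^\iota+Te^{-\iota}\le\delta/2$. ∎

## C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Fix the minimizing $N$. By Lemma 7, the probability that some $\iota$ consecutive epochs all end in false restarts is at most $T2^{-\iota}$. At most $L-1$ epochs contain a change. Outside this event there are therefore $O(\iota L)$ epochs and $O(\iota^2L)$ blocks.

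The first blocks of the epochs and the leftover rounds contribute $O(\iota LP)$. Apply Lemma 8 to all other blocks. Each planned length is twice the length of a completed block, so $\sum a\le2T$. Each change is counted at most twice, so $\sum(\ell_0+\ell_1)=O(\iota^2L)$. Hence
$$\sum_{t=1}^T(f_t^\star-R_t)\le O(\iota^7)\,C(N)(L+T/N).$$
By (1), $\mathrm{Reg}$ exceeds the left side by at most $\sqrt{\iota T}$, except with probability $e^{-2\iota}$. This term is absorbed because $\sqrt T\le\sqrt N(1+T/N)$. The failure probabilities sum to at most $\delta$. ∎

The matching lower bound is the usual concatenation of hard instances.

**Lemma 10.** If $kl\le L$ and $kn\le T$, then $V(L,T)\ge kV(l,n)$ and $V^+(L,T)\ge kV^+(l,n)$.

**Proof.** Fix a learner and $\varepsilon>0$, and build the environment in $k$ stages. Once the earlier stages are fixed, the learner's behavior in the next stage is itself a randomized algorithm, since the earlier stages can be simulated internally. Some environment with at most $l$ pieces and $n$ rounds forces this algorithm to have expected regret at least $V(l,n)-\varepsilon$, or $V^+(l,n)-\varepsilon$ in the reactive case. Append that environment. Sum over the stages and let $\varepsilon\to0$. ∎

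For $2\le L\le T$, let $N$ be the largest power of two that is at most $T/L$. Since $L\le3\lfloor L/2\rfloor$, Lemma 10 gives
$$T/N\le2L,\qquad LV(2,N)\le3V(L,T),\qquad LV^+(2,N)\le3V^+(L,T).\tag{3}$$

**Proof of Theorem 2.** Put $C(n)=V(2,n)+\sqrt n$. By the definition of $V$, some $\mathrm{ALG}_n$ achieves this bound. The function $C$ is non-decreasing. Running an algorithm twice shows $V(2,2n)\le2V(2,n)$, so $\rho$ is non-increasing on powers of two. Thus Assumption 1 holds. By (3),
$$C(N)(L+T/N)\le9V(L,T)+3\sqrt{LT},$$
and Theorem 1 gives the bound. For the last statement, Lemma 10 gives $V(L,T)\ge LV(1,\lfloor T/L\rfloor)\ge\sqrt{LT/2}/\kappa$. ∎

## D Main Results for General Measures

**Proof of Lemma 9.** Let $A$ have expected regret at most $W$ against every reactive environment with two pieces and $n$ rounds. Take its state to be its transcript. For a transcript $h$ of length less than $n$, let $v(h)$ be the supremum of the expected regret of $A$ continued from $h$, over calm sequences of length at most $n-|h|$. Then $v(\emptyset)\le W$.

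Modify $A$ so that it erases its transcript whenever the transcript reaches length $n$ or satisfies $v(h)>2W$. Call the second event an *alarm*. Every reachable state of the modified algorithm has $v(h)\le2W$.

Start from such a state on a calm sequence of length $k$. The expected regret until the first erasure is at most $2W$. Each later run starts fresh on a calm sequence, and so has expected regret at most $W$.

A fresh run ends in an alarm with probability at most $1/2$. Indeed, a reactive environment can follow the given sequence until the alarm, and then switch to a calm sequence with continuation regret above $2W$. This shows $2W\Pr[\text{alarm}]\le W$.

At most $k/n+1$ fresh runs end without an alarm, because each of them completes $n$ rounds or exhausts the sequence. The expected number of fresh runs is therefore at most $2(k/n+1)$. The total expected regret is at most $2Wk/n+4W$. ∎

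The next lemma is the discrete form of Khas'minskii's moment bound.

**Lemma 11.** Let $x_1,\dots,x_T\in[0,1]$, where $x_t$ is $\mathcal F_{t-1}$-measurable. Suppose $\mathbb E[\sum_{t\ge s}x_t\mid\mathcal F_{s-1}]\le b$ for all $s$. Then $\Pr[\sum_tx_t>2\iota b]\le2e^{-\iota}$.

**Proof.** We may assume $b>0$. For $X=\sum_tx_t$, we have $X^p\le p!\sum_{t_1\le\dots\le t_p}x_{t_1}\cdots x_{t_p}$. Condition on $\mathcal F_{t_{p-1}-1}$ to sum out $t_p$, and repeat. This gives $\mathbb EX^p\le p!\,b^p$. Hence $\mathbb Ee^{X/(2b)}\le2$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Let $k^\star\ge k_0$ be the least level with $L\lambda_k\le B_k$, and write $B^\star=B_{k^\star}$. For any listed pair $(u,\lambda)$, every level with $B_k\ge\max\{Tu,L\lambda\}$ satisfies this condition, and so does level $K$. Hence
$$B^\star\le2(Tu+L\lambda)+\sqrt T.$$
It suffices to prove $\mathrm{Reg}=O(\iota^6B^\star)$.

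Fix a partition of the sequence into at most $L$ calm pieces. Let $L_I$ be the number of pieces that meet an interval $I$. Consider a phase $j\le k^\star$, condition on the past at its start, switch off its tests, and write $B=B_j$.

For $t\in S_k$, let $y_{k,t}$ be the expected regret under $M_t$ of the current distribution of $A_k$. For $t\notin S_k$, let $y_{k,t}=0$. Write $y_k(I)=\sum_{t\in I}y_{k,t}$. The learner's conditional expected regret in round $t$ is at most $\sum_ky_{k,t}$.

*Step 1: concentration.* For fixed indices, each of the following fails with probability at most $2e^{-\iota}$:
$$|S_k|\le3\iota\,2^{j-k}T,\tag{4}$$
$$y_k(I)\le2\iota\Big(\frac{B_k}T|I\cap S_k|+\iota\lambda_kL_I\Big),\tag{5}$$
$$y_i(I)-y_k(I)-\iota^2B\le D_{i,k}(I)\le y_i(I)+\iota^2B.\tag{6}$$
In (5), $I$ is any interval. In (6), it is a marked interval of level $k$.

Inequality (4) is trivial for $k=j$. For $k>j$, the total marked length divided by $2^{j-k}T$ is a sum $X$ of independent $[0,1]$ variables, with $\mathbb EX\le\iota$. Thus $\mathbb Ee^X\le e^{2\iota}$, and Markov's inequality gives (4).

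For (5) and (6), condition on all marks, and let $\mathcal F_t$ describe the run through round $t$. Since $Z_t$ is independent of $\mathcal F_{t-1}$,
$$\mathbb E\Big[\sum_{t\in I,\,t\ge s}y_{k,t}\,\Big|\,\mathcal F_{s-1}\Big]=J\,\mathbb E\Big[\sum_{t\in I,\,t\ge s}y_{k,t}\mathbf 1[Z_t=k]\,\Big|\,\mathcal F_{s-1}\Big]\le\frac{B_k}T|I\cap S_k|+J\lambda_kL_I.$$
To see the inequality, condition also on $(Z_t)_{t\ge s}$. Within $I$, the algorithm $A_k$ then runs on a fixed subsequence made of at most $L_I$ calm sequences, and Assumption 2 applies to each. The expected length of this subsequence is at most $|I\cap S_k|/J$. Since $J\le\iota$, Lemma 11 gives (5).

For (6), each summand of $D_{i,k}(I)$ lies in $[-J,J]$ and has conditional mean $y_{i,t}-y_{k,t}$. By Azuma's inequality, the deviation exceeds $\iota^2\sqrt T\le\iota^2B$ with probability at most $2e^{-\iota^2/2}$.

Assume (4)–(6) for all indices.

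*Step 2: levels $i\ge k^\star$.* For these levels $L\lambda_i\le B^\star$. By (4) and (5),
$$\sum_ty_{i,t}\le2\iota(3\iota B+\iota B^\star)\le8\iota^2B^\star.\tag{7}$$
If $j=k^\star$, then (6) and (7) bound every test statistic by $9\iota^2B$. So the algorithm never leaves phase $k^\star$.

*Step 3: levels $j\le i<k^\star$.* Put $\phi=B/B^\star$, the marking probability of level $k^\star$. The algorithm $A_i$ is updated only when $Z_t=i$ and $t\in S_i$. The whole sequence $(y_{i,t})_t$ is therefore independent of the marks of level $k^\star$.

Cut time greedily into consecutive intervals with $y_i$-mass between $34\iota^3B$ and $34\iota^3B+1$, leaving a remainder of smaller mass. Each of these intervals is a disjoint union of at most $2\iota$ dyadic intervals. From each, choose a dyadic interval $I$ with $y_i(I)\ge17\iota^2B$.

Call a chosen interval *useful* if $|I|\le\phi T$ and $\lambda_{k^\star}(L_I-1)\le B$. The chosen intervals are disjoint, so the number that are not useful is at most
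$$1/\phi+L\lambda_{k^\star}/B\le2/\phi.$$
Suppose a useful $I$ is marked at level $k^\star$. Since $\lambda_{k^\star}\le\lambda_{k_0}\le B$, inequality (5) gives
$$y_{k^\star}(I)\le2\iota(B+2\iota B)\le6\iota^2B.$$
By (6), $D_{i,k^\star}(I)\ge10\iota^2B$. So the phase ends no later than $I$ does.

By independence, the probability that there are $\lceil\iota/\phi\rceil$ useful intervals and the first $\lceil\iota/\phi\rceil$ are all unmarked is at most $e^{-\iota}$. Outside this event, the $y_i$-mass accumulated before the phase ends is at most
$$\big(2/\phi+\lceil\iota/\phi\rceil+1\big)\big(34\iota^3B+1\big)=O(\iota^4B^\star).\tag{8}$$

*Step 4: summing.* Sum (7) and (8) over at most $\iota$ levels and $\iota$ phases. The conditional expected regrets add up to $O(\iota^6B^\star)$. By Azuma's inequality, $\mathrm{Reg}$ exceeds this sum by at most $\sqrt{\iota T}$, except with probability $e^{-2\iota}$. The total failure probability is at most $10\iota^3T^2e^{-\iota}\le\delta$. ∎

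**Proof of Theorem 4.** For each power of two $n\le T$, apply Lemma 9 with $W_n=V^+(2,n)+1/T$. Give the resulting list to AUDIT. For $N$ as in (3), the corresponding pair satisfies
$$Tu+L\lambda=(2T/N+4L)W_N\le8LW_N\le24V^+(L,T)+8.$$
Theorem 3 completes the proof. ∎

## E Proof of Theorem 5

### E.1 The additive term

Every round reveals a bit, whichever policy is played. The bit is uniform under $M^0$ and equals 0 under $M^1$. The *risky* policy earns the bit. The *safe* policy earns $\frac12-\eta$, where $\eta=1/(96\kappa\sqrt T)$.

Always playing safe shows $V^+(L,T)\le T\eta$ for all $L$. For $L=2$, put $w=\lceil\log_2T\rceil$ and play safe exactly when the last $w$ bits are all zero. After the first $w$ rounds of a piece, a mistake requires $w$ consecutive zeros drawn from $M^0$. Hence
$$V^+(2,T)\le2w+T2^{-w}\le2\log_2T+3.$$

Take an algorithm with the assumed bound. If its expected regret under constant $M^0$ is at least $T\eta/2=\sqrt T/(192\kappa)$, the claim follows from the case $L=2$. Otherwise it plays risky at least $T/2$ times in expectation under $M^0$.

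Now let each $M_t$ be $M^1$ independently with probability $p=1/(3\sqrt T)$, and $M^0$ otherwise. The bits are then independent with mean $(1-p)/2$. Their $\chi^2$-divergence from uniform bits is $(1+p^2)^T-1<1/8$, so the total variation distance is less than $1/4$. The algorithm therefore plays risky at least $T/4$ times in expectation.

The model $M_t$ is independent of $\pi_t$, and the risky policy has regret at least $1/4$ under $M^1$. So some fixed sequence gives expected regret at least $pT/16=\sqrt T/48$. The assumed bound with $L=T$ then gives $b\ge\sqrt T/48-\kappa T\eta=\sqrt T/96$. ∎

### E.2 The oblivious benchmark

The construction uses unforgeable tags, as in message authentication. Put $Q=T^4$ and write $[n]=\{1,\dots,n\}$. A model is a tuple $(h,X,y,c,\nu)$ consisting of:

- a function $h:[T]\times[Q]\to[Q]$;
- a set $X\subseteq[Q]$ with $|X|\le T$;
- a secret $y\in[Q]\cup\{\bot\}$;
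- a context $c\in[T]$;
- a source $\nu\in[Q]\cup\{\mathrm{unif}\}$.

A *ticket* is a triple $(c',x,z)$. It is *valid* if $z=h(c',x)$. A policy maps the context to one of the following actions, and the outcome includes the context.

- **Ask.** The reward is 0. With probability $1/\sqrt T$, the ticket $(c,x,h(c,x))$ is issued. Here $x$ is uniform if $\nu=\mathrm{unif}$, and $x=\nu$ otherwise.
- **Show** a nonempty set $S$ of tickets. The reward is $1/2$ if all are valid, and 0 otherwise. The secret is revealed if $y\ne\bot$, all tickets are valid, and some ticket has $c'=c$ or $x\notin X$.
- **Guess** $y'\in[Q]$. The reward is $\mathbf 1[y'=y]$.

The optimal value is $1/2$ if $y=\bot$, and 1 otherwise. Call a sequence calm if $(h,X,y)$ is constant and, in addition, either $c$ is constant or $\nu=\mathrm{unif}$ throughout. This is a calm family.

*Known $L$.* Consider a learner that keeps a set $S$ of issued tickets and follows the first applicable rule.

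1. If it holds a revealed secret, it guesses it, and drops it after a zero reward.
2. If $|S|\le L$ and no ticket in $S$ has the current context, it asks.
3. It shows $S$, and empties $S$ after a zero reward.

The set $S$ is emptied at most once per piece, and never in the first piece. So at most $L(L+1)$ tickets are issued, and the expected number of asks is at most $L(L+1)\sqrt T$.

A shown set either has a ticket with the current context, or has $L+1$ tickets with distinct contexts. In the second case, two of them were issued in the same piece, so that piece has $\nu=\mathrm{unif}$. Except with probability $LT^2/Q\le1/T$, no uniformly drawn $x$ lies in any of the at most $L$ sets $X$.

On that event, every valid show is optimal or reveals the secret. Apart from asks, each piece then has at most three suboptimal rounds: a wrong guess, an invalid show and a revealing show. Therefore
$$V(L,T)\le L(L+1)\sqrt T+3L+1\le6L^2\sqrt T.$$
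The assumed guarantee is thus at most $7\kappa L^2\sqrt T$.

*Unknown $L$.* Put $L=\lceil224\kappa\rceil$. We may assume $L\le T$, since otherwise $\kappa=\Omega(T)$. Divide time into $L$ intervals, each of length at least $T/(2L)$, and let the context be the index of the current interval. Draw $h$ uniformly.

In the *null* sequence, $X=\emptyset$, $y=\bot$ and $\nu=\mathrm{unif}$. This sequence is calm, so the expected regret is at most $28\kappa\sqrt T$. Each ask costs $1/2$, so at most $56\kappa$ tickets are issued in expectation. Hence there is an interval $i$ in which a ticket is issued with probability at most $1/4$.

For the *alternative* sequence, draw $x_1,\dots,x_T$ and $y^\star$ independently and uniformly from $[Q]$. Set $\nu_t=x_t$ and $X=\{x_1,\dots,x_T\}$. Let $y=y^\star$ in interval $i$, and $y=\bot$ elsewhere. This sequence has at most $L$ pieces.

Couple the two runs by using $x_t$ as the null's uniform draw in round $t$, and sharing all other randomness. Every issued ticket has $x\in X$. The runs therefore agree unless one of the following occurs in the null run.

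1. A ticket is issued in interval $i$. This has probability at most $1/4$.
2. The learner guesses $y^\star$. This has probability at most $T/Q$, because $y^\star$ is independent of the null run.
3. The learner shows an all-valid set containing a ticket that was not issued. This has probability at most $T/Q$.

To justify the last bound, compare with a run that rejects every set containing an unissued ticket. The two runs agree until event 3 occurs. In the modified run, the transcript depends on $h$ only through the issued tickets. So in each round, the first unissued ticket in the shown set is valid with conditional probability at most $1/Q$.

With probability at least $1/2$, none of the three events occurs. The learner then loses at least $1/2$ in every round of interval $i$ under the alternative. Some fixed sequence with at most $L$ pieces thus has expected regret at least $T/(8L)$. It follows that
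$$\frac T{8L}\le7\kappa L^2\sqrt T.$$
Since $L\le225\kappa$, this gives $\kappa=\Omega(T^{1/8})$. ∎
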